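# Plane Rotations Determine When the General Composite Iterative Method Has Uniformly Bounded Fluctuations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the parameters for which the general composite iterative method in Hilbert spaces makes a bounded number of $\varepsilon$-jumps, uniformly over all normalized problems with given constants. Assuming only $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$, we show that such bounds exist if and only if they exist for rotations of the plane, and if and only if the parameters satisfy two explicit conditions. The theorem covers a single nonexpansive mapping and sequences of such mappings converging at a prescribed summable rate. These include standard sequences built from any countable family with a common fixed point.

## 1. Introduction and Main Result

Throughout, $H$ is a real Hilbert space. A mapping $T:H\to H$ is nonexpansive if it is $1$-Lipschitzian, and $\operatorname{Fix}(T)$ denotes its fixed point set. We fix a contraction $f:H\to H$ with constant $\alpha\in(0,1)$ and a $k$-Lipschitzian operator $F:H\to H$ which is $\eta$-strongly monotone, that is, $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$. The positive numbers $\mu,\gamma$ satisfy
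$$\mu<2\eta/k^2,\qquad \tau:=\mu(\eta-\mu k^2/2),\qquad \sigma:=\tau-\gamma\alpha>0.\tag{1.1}$$
Then $\sigma\le1/2$, and $G:=\mu F-\gamma f$ is $\sigma$-strongly monotone. If $\operatorname{Fix}(T)\neq\emptyset$, there is a unique $q\in\operatorname{Fix}(T)$ with $\langle Gq,q-z\rangle\le0$ for all $z\in\operatorname{Fix}(T)$.

Methods for finding $q$ descend from the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ of Halpern [1] and Wittmann [2]. Yamada [3] introduced $F$, and Tian [4] combined it with $f$. Jung [5] added an averaging step, and Aoyama et al. [6] treated sequences of mappings. Wang [7] united these schemes in the general composite method
$$\begin{aligned}y_n&=\alpha_n\gamma f(x_n)+(\mathrm{Id}-\alpha_n\mu F)T_nx_n,\\ x_{n+1}&=(1-\beta_n)y_n+\beta_nT_ny_n,\qquad n\ge1.\end{aligned}\tag{1.2}$$

**Theorem 1.1** (see [7, Theorem 1.2]). *Let the nonexpansive mappings $T_n$ satisfy $\sum_n\sup_{z\in B}\|T_{n+1}z-T_nz\|<\infty$ for every bounded set $B$, and let their limit $T$ satisfy $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$. Suppose that $\alpha_n,\beta_n\in(0,1)$ and*

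*(B1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(B2) $\limsup\beta_n<1$ and $\sum|\beta_{n+1}-\beta_n|<\infty$;*

*(B3) $|\alpha_{n+1}-\alpha_n|$ is at most $o(\alpha_{n+1})$ plus a summable nonnegative sequence.*

*Then the sequence (1.2) converges strongly to $q$.*

What can be guaranteed about this convergence without knowing $T$? No choice of parameters gives a uniform rate, as the mappings $T=(1-\lambda)\mathrm{Id}$ with small $\lambda$ show. One can still ask how often the iterates move by a given amount. Let $J_\varepsilon(x_n)$, the number of *$\varepsilon$-jumps*, be the supremum of the $N$ for which there are indices
$$n_1<m_1\le n_2<m_2\le\dots\le n_N<m_N\quad\text{with}\quad\|x_{m_j}-x_{n_j}\|\ge\varepsilon\ \text{ for all }j.$$
A bound on $J_\varepsilon$ is called a fluctuation bound.

Uniform fluctuation bounds are known for Cesàro means of linear contractions [8, 9]. For nonlinear mappings, the closest results are the rates of metastability of Kohlenbach [10], Körnlein [11], Kohlenbach and Pinto [12], and Dumitru and Leuştean [13]. Such a rate locates one long stretch on which the iterates are almost constant, whereas a fluctuation bound controls the whole sequence. The second notion is strictly stronger; see Kohlenbach and Safarik [14]. Our aim is to find all parameters for which (1.2) has uniform fluctuation bounds. We know of no earlier characterization, even for Halpern's iteration.

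We consider nonexpansive mappings $T,T_n$, a point $p\in\operatorname{Fix}(T)$, and a number $R>0$ such that
$$\|T_nx-Tx\|\le\kappa_n\|x-p\|\ \ (x\in H),\qquad\|x_1-p\|\le R,\qquad\|Gp\|\le\sigma R,\tag{1.3}$$
where $\sum\kappa_n<\infty$. A single mapping corresponds to $\kappa_n=0$.

The simplest examples are rotations. Take $H=\mathbb C$, $T_nx=\zeta x$ with $\zeta=e^{\mathrm i\theta}$, $F=\mathrm{Id}$, $\mu=\gamma=1$ and $f\equiv x_1=1$. Then $x_n=\phi_n(\zeta)$, where
$$\phi_1=1,\qquad\phi_{n+1}=(1-\beta_n+\beta_n\zeta)\bigl(\alpha_n+(1-\alpha_n)\zeta\phi_n\bigr).\tag{1.4}$$

Put $\chi_n=\zeta(1-\beta_n+\beta_n\zeta)$. For an interval of integers $I=[n,m)$, write $|I|=m-n$ and
$$t(I)=\sum_{j\in I}\alpha_j,\qquad s(I)=\sum_{j\in I}(1+\beta_j),\qquad A_I(\theta)=\sum_{j\in I}\alpha_j\,\chi_j\chi_{j+1}\cdots\chi_{m-1}.$$
We call $t(I)$ the *mass* of $I$. Our two conditions involve the parameters alone.

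**(U1)** For all $\delta,\Lambda>0$ there is $K$ such that, whenever $K\le n<m<l$ and $t([n,l))\le\Lambda$,
$$|A_{[n,m)}(\theta)|\le\delta\qquad\text{for}\quad K/(l-m)\le|\theta|\le\pi.$$

**(U2)** For every $\delta>0$ there is $K$ such that, for every $\lambda>0$, the set $\mathbb N$ can be cut into at most $K$ intervals, each of which is below $\lambda$ or above $\lambda$. Here an interval $E$ is called
$$\begin{aligned}&\textit{below }\lambda&&\text{if }\ t(I)\le(1+\delta)\lambda s(I)+\delta&&\text{for all finite intervals }I\subset E,\\ &\textit{above }\lambda&&\text{if }\ \lambda s(I)\le(1+\delta)t(I)+\delta&&\text{for all finite intervals }I\subset E.\end{aligned}$$

Condition (U1) excludes resonances and abrupt decreases of the steps. Condition (U2) says that $\alpha_n/(1+\beta_n)$, after averaging, crosses each level boundedly often.

**Theorem 1.2.** *Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy (B1) and $\limsup\beta_n<1$. The following statements are equivalent.*

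*(a) For all constants $k,\eta,\mu,\gamma,\alpha$ as in (1.1), every summable $\{\kappa_n\}$ and every $\varepsilon>0$, there is $N$ such that the sequence (1.2) satisfies $J_{\varepsilon R}(x_n)\le N$ in every Hilbert space, for all data with these constants that satisfy (1.3).*

*(b) $\sup_{|\zeta|=1}J_\varepsilon(\phi_n(\zeta))<\infty$ for every $\varepsilon>0$.*

*(c) Conditions (U1) and (U2) hold.*

*When they hold, each sequence in (a) converges strongly to $q$.*

Thus the scalar linear recursion (1.4) settles the question for nonlinear $T$, $F$ and $f$ in any dimension. Neither (B3) nor any regularity of $\{\beta_n\}$ is assumed. The theorem concerns the existence of $N$, and we make no claim about its optimal size.

For monotone steps the criterion is elementary.

**Corollary 1.3.** *Let $\{\alpha_n\}\subset(0,1]$ be nonincreasing and satisfy (B1), and let $\beta_n\in[0,1]$ converge to a limit $\beta<1$. Then (a) holds if and only if*
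$$\inf\{\alpha_m/\alpha_n:\ n<m,\ t([n,m))\le1\}>0.\tag{1.5}$$

So (a) holds for $\alpha_n=n^{-a}$ with $0<a\le1$. It fails if $\alpha_n=1/(n\log n)$ for large $n$, although these steps satisfy (B1) and (B3). The criterion also shows what the composite step gains.

**Proposition 1.4.** *Let $0<a<1$, $\beta_n\equiv\beta\in[0,1)$, and*
$$\alpha_n=2^{-j-2}\bigl(2+\cos(2^{-aj}n)\bigr)\qquad(2^j\le n<2^{j+1}).$$
*Then (B1)–(B3) hold, and (a) holds if and only if $\beta>0$ and $a<1/2$.*

Any countable family $\{S_i\}$ of nonexpansive mappings with a common fixed point fits (1.3). In the spirit of [6], take $T_n=\sum_{i\le n}2^{-i}S_i+2^{-n}\mathrm{Id}$. Then $\kappa_n=2^{1-n}$ is admissible and $\operatorname{Fix}(T)=\bigcap_i\operatorname{Fix}(S_i)$. The $W$-mappings [7, (1.11)] with weights in $(0,c]$, $c<1$, likewise allow $\kappa_n=2c^{n+1}/(1-c)$.

A bound on the sum in Theorem 1.1 cannot replace (1.3). To see this, use the data of (1.4) with $T_n=(1-\lambda_n)\mathrm{Id}$. Let $\lambda_n$ take the values $0,2^{-1},0,2^{-2},\dots,0,2^{-M}$ on successive long intervals, keeping the last value forever. The sum is at most $2$ on the unit ball, but the iterates pass from near $1$ to near $0$ at least $M$ times.

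## 2. Proof of the Main Results

We begin with two standard facts. For a nonexpansive $T$, put
$$M_b=(1-b)\mathrm{Id}+bT,\qquad Z_r=\{z:\|z-Tz\|\le r\}.$$

**Lemma 2.1.** *For $a\in[0,1]$, the mapping $\mathrm{Id}-a\mu F$ is $(1-a\tau)$-Lipschitzian (see [3] and [7, Lemma 2.1]). For $b\in[0,1]$, the mapping $M_b$ is nonexpansive and maps $Z_r$ into itself. Hence it does not increase the distance to $Z_r$.*

The invariance follows from $\|M_bz-TM_bz\|\le\|M_bz-Tz\|+\|z-M_bz\|=\|z-Tz\|$.

A *weight* is a finitely supported nonnegative sequence $\omega$ on $\mathbb Z$ with sum at most $1$. We call it *$(\rho,\delta)$-flat* if $\hat\omega(\theta)=\sum_h\omega_he^{\mathrm ih\theta}$ satisfies $|\hat\omega(\theta)|\le\delta$ for $\rho\le|\theta|\le\pi$. The next lemma is a form of Esseen's concentration inequality.

**Lemma 2.2.** *The sum of a $(\rho,\delta)$-flat weight over $\ell$ consecutive integers is at most $2(\delta+\ell\rho)$.*

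*Proof.* After a translation, the function $2(1-|h|/2\ell)_+$ is at least $1$ on these integers. Its Fourier transform is twice a Fejér kernel, which has mean $1$ and values in $[0,2\ell]$. Parseval's formula gives the bound $2\delta+4\ell\rho/\pi$. ∎

For linear operators, weighted means are controlled through the spectral theorem, as in Blum and Eisenberg [15]. The following two lemmas are our nonlinear substitute. In both, $C$ denotes absolute constants.

**Lemma 2.3.** *Let $0<\varepsilon<1$, and let $\ell\ge1$ be an integer with $\ell\rho\le\varepsilon^2$. Let $g_0,\dots,g_M$ lie in the unit ball of $H$, and assume that*

*(i) $\langle g_h,g_j\rangle\le\langle g_{h-i},g_{j-i}\rangle+\varepsilon$ whenever $0\le i\le\min\{h,j\}$;*

*(ii) the mean of any $\ell$ consecutive $g_h$ has squared norm at most $\varepsilon$.*

*If $\omega$ is a weight on $\{0,\dots,M\}$ whose restriction to every interval is $(\rho,\varepsilon)$-flat, then $\|\sum\omega_hg_h\|\le C\varepsilon^{1/4}$.*

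*Proof.* Fix an integer $h$ with $\ell/\varepsilon\le h\le M$ and a $(\rho,\varepsilon)$-flat weight $\omega'$ supported in $[h/2,h]$. Let $\tilde g$ equal $g$ on $[0,h]$ and vanish elsewhere. The uniform probability $u$ on $\ell$ consecutive integers satisfies $|\hat u(\theta)|\ge1/2$ for $|\theta|\le1/\ell$. Hence $|\hat\omega'|^2\le\varepsilon^2+4|\hat u|^2$. By Plancherel's theorem and (ii),
$$\sum_{i\in\mathbb Z}\Bigl\|\sum_j\omega'_j\tilde g_{j-i}\Bigr\|^2\le\varepsilon^2(h+1)+4\bigl(\varepsilon(h+1)+2\ell\bigr)\le13\varepsilon(h+1).$$
Since $\omega'\ge0$, (i) shows that each term with $0\le i\le h/2$ is at least $\|\sum\omega'_jg_j\|^2-\varepsilon$. Therefore
$$\Bigl\|\sum\omega'_jg_j\Bigr\|^2\le27\varepsilon.\tag{2.1}$$
Using (i) again,
$$\sum_{j\le h}\omega_j\langle g_h,g_j\rangle\le\varepsilon+\Bigl\langle\sum_{j\le h/2}\omega_jg_{h-j},\,g_0\Bigr\rangle+\Bigl\langle g_h,\sum_{h/2<j\le h}\omega_jg_j\Bigr\rangle\le C\sqrt\varepsilon,$$
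because (2.1) applies to both sums. The indices $h<\ell/\varepsilon$ have total weight at most $6\varepsilon$, by Lemma 2.2. The lemma now follows from
$$\Bigl\|\sum\omega_hg_h\Bigr\|^2\le2\sum_h\omega_h\sum_{j\le h}\omega_j\langle g_h,g_j\rangle.\qquad∎$$

The next proof uses the representation of Mann iterates by Bernoulli variables from Cominetti, Soto and Vaisman [16]. It also uses a variant of Baillon's averaging argument [17].

**Lemma 2.4.** *For every $\varepsilon>0$ there is $\Delta>0$ with the following property. Let $T$ be nonexpansive with $T0=0$. Let $\|v_0\|\le1$ and $v_{i+1}=M_{b_i}v_i$ for $0\le i<L$, where $b_i\in[0,1]$. Let $\nu$ be a weight on $[0,L)$ and let $\rho>0$. Suppose that*
$$\Bigl|\sum_{i=a}^{L-1}\nu_i\prod_{j=i}^{L-1}(1-b_j+b_je^{\mathrm i\theta})\Bigr|\le\Delta\qquad(0\le a<L,\ \rho\le|\theta|\le\pi),\tag{2.2}$$
$$\operatorname{dist}(v_L,Z_{\rho/\Delta})^2\ge\|v_0\|^2-\Delta.\tag{2.3}$$
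*Then $\langle v_L,\sum\nu_iv_i\rangle\le\varepsilon$.*

*Proof.* It suffices to obtain the bound $C\varepsilon^{1/4}$ when $\varepsilon\le1/10$ and $\Delta=\varepsilon^4$. Put
$$Z=Z_{\rho/\Delta},\qquad r=\|v_L-Tv_L\|,\qquad V=\sum b_i(1-b_i).$$
The residuals $\|v_i-Tv_i\|$ do not increase, and
$$\|v_i\|^2-\|v_{i+1}\|^2=b_i\bigl(\|v_i\|^2-\|Tv_i\|^2\bigr)+b_i(1-b_i)\|v_i-Tv_i\|^2.\tag{2.4}$$
As $0\in Z$, (2.3) gives $Vr^2\le\Delta$. If $v_L\in Z$, then $\|v_0\|^2\le\Delta$ and we are done. We may therefore assume $r>\rho/\Delta$, which implies $\rho<2\Delta$ and $\rho\sqrt V\le\Delta$. Set $\ell=\lfloor\varepsilon^2/\rho\rfloor$, so that $\ell\ge\varepsilon^2/(2\rho)$.

Prolong the sequence by $D=\lfloor\sqrt V/\varepsilon\rfloor$ steps with $b_i=1$. The new points lie within $Dr\le\varepsilon$ of $v_L$. Thus
$$\|v_0\|^2-3\varepsilon\le\operatorname{dist}(v_i,Z)^2\le\|v_i\|^2\le\|v_0\|^2\qquad(0\le i\le L+D).\tag{2.5}$$

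*An averaged backward orbit.* Let $X_i$, $0\le i<L+D$, be independent Bernoulli variables with means $b_i$, and let $Y_i=\sum_{i\le j<L}X_j$. Put $\iota_0=L+D$, and list the indices with $X_i=1$ as $\iota_1>\iota_2>\cdots$. Define $u_h=v_{\iota_h}$ if $h\le Y_0+D$, and $u_h=0$ otherwise. Let
$$g_h=\mathbb Eu_h,\qquad\pi_h=\mathbb P(Y_0+D=h),\qquad e_h=\mathbb E\bigl(\|u_h\|^2-\|Tu_h\|^2\bigr)\ge0.$$
Unfolding the recursion gives
$$v_i=\sum_{j<i}b_j\prod_{j<l<i}(1-b_l)\,Tv_j+\prod_{l<i}(1-b_l)\,v_0.$$
The event $\{\iota_h=i\}$ is independent of the $X_j$ with $j<i$. This yields the first of the following relations, and (2.4) and (2.5) yield the second:
$$g_h=\mathbb E\,Tu_{h+1}+\pi_hv_0,\qquad\sum_{h\ge1}e_h=\sum_ib_i\bigl(\|v_i\|^2-\|Tv_i\|^2\bigr)\le3\varepsilon.\tag{2.6}$$

Let $Y_i'$ be a copy of $Y_i$ that is independent of all the $X_j$. By Chebyshev's inequality,
$$\mathbb P(Y_i'>Y_i+D)\le2V/(D+1)^2\le2\varepsilon^2.\tag{2.7}$$
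Let $M$ be the least integer with $\mathbb P(Y_0>M)\le\varepsilon$. Then $\mathbb P(Y_0'\ge M)>\varepsilon$, so (2.7) and independence give $\sum_{h<M}\pi_h\le2\varepsilon$. We now check the hypotheses of Lemma 2.3, with $7\varepsilon$ in place of $\varepsilon$.

*Hypothesis (i).* Nonexpansiveness can be written as
$$2\langle x,z\rangle\le2\langle Tx,Tz\rangle+\bigl(\|x\|^2-\|Tx\|^2\bigr)+\bigl(\|z\|^2-\|Tz\|^2\bigr).\tag{2.8}$$
Apply this to independent copies of $u_h$ and $u_j$, where $h,j\ge1$. By (2.6),
$$\langle g_h,g_j\rangle\le\langle g_{h-1},g_{j-1}\rangle+\pi_{h-1}+\pi_{j-1}+(e_h+e_j)/2.$$
When this is iterated from $h,j\le M$, the errors add up to at most $7\varepsilon$.

*Hypothesis (ii).* Let $\bar g$ be the mean of $\ell$ consecutive $g_h$, and put $a=\varepsilon\ell$. The contraction principle gives $z$ with $\|z\|\le1$ and $z+a(z-Tz)=\bar g$. Take $x=u_{h+1}$ in (2.8), take expectations, and average over these $h$. The mean of the $g_{h+1}$ lies within $2/\ell$ of $\bar g$, so (2.6) gives
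$$(2a+1)\|z-Tz\|^2=\|\bar g-Tz\|^2-\|\bar g-z\|^2\le7/\ell.$$
Hence $\|\bar g-z\|^2\le4\varepsilon$. Also $\|z-Tz\|\le2/a\le\rho/\Delta$, so $z\in Z$. By (2.5), $2\langle v_i,z\rangle\le\|z\|^2+3\varepsilon$ for every $i$. The same holds for $\bar g$, which is a convex combination of $0$ and the $v_i$. Therefore $\|\bar g\|^2\le\|\bar g-z\|^2+3\varepsilon\le7\varepsilon$.

*The weight.* Put $\omega^a_h=\sum_{i\ge a}\nu_i\mathbb P(Y_i=h)$ and $\omega=\omega^0$. Assumption (2.2) says that every $\omega^a$ is $(\rho,\Delta)$-flat. Given $h\ge0$, let $a\le L$ be the least index with $\mathbb EY_a\le h+1/2$. Then
$$\|\omega1_{[0,h]}-\omega^a\|_1\le\sum_{i<a}\nu_i\mathbb P(Y_i\le h)+\sum_{i\ge a}\nu_i\mathbb P(Y_i>h).$$
In each of these events, $h+1/2$ lies between $Y_i$ and $\mathbb EY_i$. So either $|Y_i-\mathbb EY_i|\ge\ell$ or $|Y_i-h-1/2|<\ell$. By Chebyshev's inequality and Lemma 2.2, the right side is at most
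$$V/\ell^2+2(\Delta+2\ell\rho)\le6\varepsilon^4+4\varepsilon^2.$$
Taking differences, we see that the restriction of $\omega$ to any interval is $(\rho,7\varepsilon)$-flat. Since $\sum_{h>M}\omega_h\le\varepsilon$, Lemma 2.3 gives
$$\Bigl\|\sum_i\nu_i\,\mathbb Eu_{Y_i'}\Bigr\|=\Bigl\|\sum_h\omega_hg_h\Bigr\|\le C\varepsilon^{1/4}.\tag{2.9}$$

*Return to the $v_i$.* Fix $i$. Outside the event in (2.7), the index $j=\iota_{Y_i'}$ exists, $j\ge i$, and $\sum_{i\le l<j}X_l=Y_i+D-Y_i'$. Put $B=\sum_{i\le l<j}b_l$ there, and $B=0$ elsewhere. Then
$$B\le D+|Y_i-Y_i'|+\max_{j'}\Bigl|\sum_{i\le l<j'}(X_l-b_l)\Bigr|.$$
Doob's inequality gives $\mathbb EB\le D+4\sqrt V$, so $r\,\mathbb EB\le C\varepsilon$. Since $\|M_bv-v_L\|\le\|v-v_L\|+br$, we have $\|v_j-v_L\|\le\|v_i-v_L\|+rB$. Both distances are at most $2$, so (2.5) yields
$$2\langle v_i,v_L\rangle\le2\langle v_j,v_L\rangle+3\varepsilon+4rB.$$
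Consequently $\langle v_i,v_L\rangle\le\langle\mathbb Eu_{Y_i'},v_L\rangle+C\varepsilon$. Multiply by $\nu_i$, sum, and use (2.9). ∎

From now on, $C$ and $c$ denote positive constants depending only on $k,\eta,\mu,\gamma,\alpha$, unless stated otherwise. We also need a crude bound for the implicit path. Related, sharper estimates for nested Galerkin solutions appear in [18, 19].

**Lemma 2.5.** *Let $T0=0$ and $\|G0\|\le\sigma/2$. For $0<\lambda\le1$, let $z_\lambda$ solve $z-Tz+\lambda Gz=0$, and put $z_0=q$. Then $\|z_\lambda\|\le1/2$. For every $\varepsilon\in(0,1)$ there are points $1=\lambda_1>\dots>\lambda_N>0$, with $N\le\exp(C\varepsilon^{-4})$, which divide $[0,1]$ into closed intervals on each of which $z_\lambda$ has oscillation at most $\varepsilon$.*

*Proof.* The solution exists and is unique because $\mathrm{Id}-T+\lambda G$ is Lipschitzian and strongly monotone. Monotonicity of $\mathrm{Id}-T$ gives $\langle Gz_\lambda,z-z_\lambda\rangle\ge0$ for $z\in\operatorname{Fix}(T)$, and hence $\|z_\lambda\|\le1/2$. It also gives
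$$(\lambda-\lambda')\langle Gz_\lambda,z_{\lambda'}-z_\lambda\rangle\ge\lambda'\sigma\|z_\lambda-z_{\lambda'}\|^2\qquad(0<\lambda'<\lambda).$$
In particular, the path is continuous on $(0,1]$.

Starting from $\lambda_1=1$, let $\lambda_{i+1}$ be the largest $\lambda\in(0,\lambda_i)$ with $\|z_\lambda-z_{\lambda_i}\|=\varepsilon/2$, as long as there is one. Suppose that $N$ points have been chosen. Write $w_i=z_{\lambda_i}$ and $a_{ij}=\langle Gw_i,w_j-w_i\rangle$. For $i<j$ we have $a_{ij}\ge0$ and
$$\sigma\varepsilon^2/4\le\langle Gw_{i+1},w_{i+1}-w_i\rangle\le\langle Gw_{i+1},w_j-w_i\rangle\le C\|w_j-w_i\|.$$
Thus $a_{ij}-a_{ji}\ge\sigma\|w_i-w_j\|^2\ge c\varepsilon^4$, and so
$$\sum_{i\ne j}\frac{a_{ij}}{j-i}\ge c\varepsilon^4N(\log N-1).$$
Hilbert's inequality states that the matrix $(1/(j-i))_{i\ne j}$ has norm at most $\pi$ on $\ell^2$. Applied separately to $\langle Gw_i,w_j\rangle$ and $\langle Gw_i,w_i\rangle$, it bounds the same sum by $CN$. This proves the bound on $N$.

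It follows that $z_\lambda$ converges as $\lambda\to0$. The limit is a fixed point solving the variational inequality, so it is $q$. ∎

**Proof of Theorem 1.2.** The rotations in (1.4) satisfy (1.1) and (1.3) with $k=\eta=1$, $\alpha=1/4$, $p=0$ and $R=4$. So (a) implies (b). The rest of the argument has seven steps. Steps 1 and 2 derive (c) from (b), and Steps 3–7 derive (a) from (c).

We use two elementary remarks. If $J_\varepsilon\le N$, then $\mathbb N$ can be cut greedily into at most $N+1$ intervals of oscillation at most $\varepsilon$. Conversely, a cut into $N$ intervals of oscillation less than $\varepsilon$ gives $J_\varepsilon<N$. An index or interval is called *late* if it lies beyond a threshold that does not depend on the space, the mappings or the starting point.

*Step 1. Statement (b) implies (U1).*

Let $N(\varepsilon)$ be the supremum in (b). We have $|\phi_j|\le1$, $|\chi_j|\le1$, and
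$$|\phi_{j+1}-\chi_j\phi_j|\le2\alpha_j,\qquad\chi_j-1=(\zeta-1)(1+\beta_j\zeta).\tag{2.10}$$
We first show that for each $\delta\in(0,1)$ there is $K$ such that, for late $I=[n,l)$ and $|\theta|\le\pi$,
$$|\phi_n(e^{\mathrm i\theta})|\ge\delta,\quad t(I)\le\delta/40\quad\Longrightarrow\quad|\theta||I|<K.\tag{2.11}$$
By conjugation we may take $\theta>0$. Put $K=N(\delta/10)+1$.

Suppose that $\theta\le1/(2K)$ and $\theta|I|\ge K$. Each $\chi_j$ has argument in $[\theta,2\theta]$ and modulus at least $1-\theta^2$. A product of $d=\lfloor1/\theta\rfloor$ of them therefore has argument in $[1/2,2]$ and modulus at least $1-\theta$. By (2.10), $|\phi_{n+id}|\ge0.45\,\delta$ for $0\le i\le K$. Hence
$$|\phi_{n+(i+1)d}-\phi_{n+id}|\ge\bigl(0.45\sin\tfrac12-0.05\bigr)\delta>\delta/10\qquad(0\le i<K).$$
This contradicts the choice of $K$.

Suppose next that $\theta>1/(2K)$. Since $\limsup\beta_j<1$, (2.10) gives $|\chi_j-1|\ge c_0>0$ for late $j$, uniformly in such $\theta$. If $n$ is late, each of the $N(c_0\delta/4)+1$ indices $j$ preceding $n$ satisfies $|\phi_j|\ge\delta/2$, and thus $|\phi_{j+1}-\phi_j|\ge c_0\delta/4$. This is impossible, and (2.11) is proved.

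We next claim that for all $\delta\in(0,1)$ and $\Lambda>0$ there is $K$ such that late intervals $I,I'$ with the same left end satisfy
$$t(I)\ge\delta,\quad t(I')\le\Lambda\quad\Longrightarrow\quad|I'|\le K|I|.\tag{2.12}$$
Let $I=[n,m)$. The coefficients of the polynomial $\phi_m$ form a weight. Those of degree less than $2|I|$ have sum at least $1-\prod_{j\in I}(1-\alpha_j)>\delta/2$. By Lemma 2.2, $|\phi_m(e^{\mathrm i\theta})|>\delta/8$ for some $\theta$ with $|\theta|\ge\delta/(16|I|)$. By (2.11), we can thus add mass at least $\delta/320$ to $I$ while multiplying its length by a bounded factor. Repeating this boundedly often proves (2.12).

Every late index starts an interval with mass in $[\delta/80,\delta/40]$. So (2.12) shows that (2.11) remains true, with a larger $K$, under the weaker assumption $t(I)\le\Lambda$. If $t([n,l))\le\Lambda$, $n<m<l$ and $|\theta|(l-m)\ge K$, it follows that $|\phi_j|<\delta$ for all $n\le j\le m$. Now (1.4) can be written as
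$$\zeta\phi_{j+1}=\chi_j\bigl(\zeta\phi_j+\alpha_j-\alpha_j\zeta\phi_j\bigr).$$
Iterating gives $|A_{[n,m)}(\theta)|\le(2+\Lambda)\delta$, which proves (U1).

*Step 2. Statement (b) implies (U2).*

For $0<\lambda<1$, let $\psi_n=\phi_n(1-\lambda)\in[0,1]$. By Poisson's formula, $\psi_n$ is the mean of $\phi_n$ over the circle for a probability measure that does not depend on $n$. If $\{\psi_n\}$ makes $M$ jumps of size $\varepsilon$, then $M\varepsilon\le2N(\varepsilon/2)+M\varepsilon/2$. So $J_\varepsilon(\psi_n)$ is bounded independently of $\lambda$.

Given $\delta\in(0,1)$, let $\varepsilon$ be a sufficiently small multiple of $\delta$. A singleton is always below or above $\lambda$, so we need only cut a tail on which $\alpha_n\le\varepsilon$. If $\lambda>\varepsilon$, this tail is below $\lambda$.

If $\lambda\le\varepsilon$, cut the tail into boundedly many intervals $E$ on which $\psi_n$ has oscillation at most $\varepsilon$. On each $E$, either $\psi_n\le1/2+\varepsilon$ throughout or $\psi_n\ge1/2$ throughout. Moreover,
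$$\psi_{n+1}-\psi_n=\alpha_n(1-\psi_n)-\lambda(1+\beta_n)\psi_n+O\bigl(\lambda(\alpha_n+\lambda)\bigr).$$
In the first case, summing over $I\subset E$ gives
$$(\tfrac12-C\varepsilon)\,t(I)\le(\tfrac12+C\varepsilon)\,\lambda s(I)+C\varepsilon,$$
so $E$ is below $\lambda$. In the second case the same inequality holds with $t(I)$ and $\lambda s(I)$ exchanged, so $E$ is above $\lambda$.

*Step 3. We reduce (a) to a single mapping.*

Assume (c) from now on. By translation and scaling, let $p=0$ and $R=1/2$. By Lemma 2.1, the mapping
$$\Phi_nx=\alpha_n\gamma f(x)+(\mathrm{Id}-\alpha_n\mu F)T_nx$$
is $(1-\sigma\alpha_n)$-Lipschitzian. Since $\Phi_n0=-\alpha_nG0$, induction gives $\|x_n\|,\|y_n\|\le1/2$.

Replacing $T_n$ by $T$ for all $n\ge n_0$ changes each iterate by at most $\sum_{n\ge n_0}\kappa_n$. Conditions (U1) and (U2) pass to tails of the parameter sequences. It is therefore enough to prove (a) and convergence when $T_n=T$.

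We call $w_j=TM_{\beta_{j-1}}w_{j-1}$ a *free trajectory*. If it starts in $Z_r$, it stays there and moves by at most $2r$ in each step. Also
$$\|y_j-w_j\|\le\|y_{j-1}-w_{j-1}\|+C\alpha_j.\tag{2.13}$$
If it starts in $Z_r$ with norm at most $1$, then $\Phi_jM_{\beta_{j-1}}w_{j-1}=w_j-\alpha_jGw_j+O(\alpha_jr)$. The inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle\tag{2.14}$$
then gives
$$\|y_j-w_j\|^2\le(1-\sigma\alpha_j)\|y_{j-1}-w_{j-1}\|^2-2\alpha_j\langle Gw_j,y_j-w_j\rangle+C\alpha_jr.\tag{2.15}$$

*Step 4. For all $\varepsilon,\Lambda>0$ there is $K$ such that every late interval $[n,l)$ of mass at most $\Lambda$ satisfies*
$$\operatorname{dist}(y_n,Z_{K/(l-n)})\le\varepsilon.\tag{2.16}$$

It suffices to obtain the bound $C\sqrt\varepsilon$ for $\varepsilon<1$. Let $\Delta<1$ be the number that Lemma 2.4 assigns to $\varepsilon^2$. Let $\delta$ be a sufficiently small constant multiple of $\min\{\varepsilon,\Delta\}$, and choose an integer $B$ with $(1+\sigma\delta)^{-B}\le\varepsilon$.

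Define $K_1=1$. Given $K_i$, put $P_i=5K_i/\delta$. Let $K_i^*$ be the constant in (U1) for the tolerance $\Delta\varepsilon\delta/P_i$ and the mass $\Lambda+2B\delta$. Set $K_{i+1}=K_i+K_i^*/\Delta$. Only $i\le(B+1)/\delta+2$ will be used, so "late" may depend on all these numbers.

For late $n$, choose $n_0<\dots<n_B=n$ so that each block $(n_{j-1},n_j]$ has mass in $[\delta,2\delta]$. Both $n_0$ and the block lengths tend to infinity with $n$. Put
$$d_i(m)=\operatorname{dist}(y_m,Z_{K_i/(l-m)})\le1/2.$$
These distances do not increase with $i$. Hence there is $i\le(B+1)/\delta+1$ such that
$$d_{i+1}(n_j)^2\ge d_i(n_j)^2-\delta\qquad(0\le j\le B).\tag{2.17}$$
Fix this $i$. We claim that every block $(a,e]$ satisfies
$$(1+\sigma\delta)\,d_i(e)^2\le d_i(a)^2+C\varepsilon\delta.\tag{2.18}$$
Iterating (2.18) gives $d_i(n)^2\le C\varepsilon$, as required.

The claim is clear if $d_i(e)^2\le d_i(a)^2-\delta$. Otherwise (2.17) gives
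$$d_{i+1}(e)^2\ge d_i(a)^2-2\delta.\tag{2.19}$$
Put $r=K_i/(l-a)$, so that $r\le\delta/2$ for late $n$. Start a free trajectory at a point $w_a\in Z_r$ with
$$\|y_a-w_a\|^2\le\min\{d_i(a)^2+\varepsilon\delta,\ 1/4\}.$$
Cut $(a,e]$ into at most $P_i$ pieces of length at most $\delta/(2r)$. The pieces of mass less than $\varepsilon\delta/P_i$ have total mass at most $\varepsilon\delta$. Let $I$ be any other piece, and let $h$ be its first element.

The mapping $T'x=T(x+w_h)-Tw_h$ is nonexpansive and fixes $0$. Let $\{v_j\}$ be the sequence of Lemma 2.4 for $T'$, with $v_0=y_h-w_h$ and coefficients $\beta_h,1,\beta_{h+1},1,\dots$. By (2.13), $\|v_0\|^2\le d_i(a)^2+C\delta\le1$. Since $2r|I|\le\delta$ and $t(I)\le2\delta$,
$$\|v_{2(m-h)}-(y_m-w_h)\|\le C\delta\qquad(m\in I).\tag{2.20}$$

Fix $m\in I$. We apply Lemma 2.4 with $L=2(m-h)$, $\rho=K_i^*/(l-m)$, and $\nu_{2(j-h)}=\alpha_j/t(I)$ for $h\le j<m$. The odd indices get weight $0$. The sums in (2.2) have the form $A_{[j,m)}(\theta)/t(I)$, so (2.2) holds by the choice of $K_i^*$.

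To check (2.3), let $\|z-T'z\|\le\rho/\Delta$. Then
$$z+w_h\in Z_{r+\rho/\Delta}\subset Z_{K_{i+1}/(l-e)}.$$
Apply (2.13) to the free trajectory that starts at $z+w_h$ at time $m$. Together with (2.20), this gives $\|v_L-z\|\ge d_{i+1}(e)-C\delta$. By (2.19),
$$\|v_L-z\|^2\ge\|v_0\|^2-C\delta\ge\|v_0\|^2-\Delta.$$

Lemma 2.4 thus applies for every $m\in I$. Expanding the square, we obtain for late $n$
$$\Bigl\|\sum_{m\in I}\frac{\alpha_m}{t(I)}v_{2(m-h)}\Bigr\|^2\le2\varepsilon^2+\max_{m\in I}\frac{\alpha_m}{t(I)}\le3\varepsilon^2.$$
By (2.20) and $\|w_m-w_h\|\le\delta$, this implies
$$\Bigl|\sum_{m\in I}\alpha_m\langle Gw_m,y_m-w_m\rangle\Bigr|\le C\varepsilon\,t(I).$$

Now sum (2.15) over $(a,e]$. By (2.13), $\|y_j-w_j\|^2\ge\|y_e-w_e\|^2-C\delta$ for $a\le j\le e$. Hence
$$(1+\sigma\delta)\|y_e-w_e\|^2\le d_i(a)^2+C\varepsilon\delta.$$
Since $w_e\in Z_r\subset Z_{K_i/(l-e)}$, the claim (2.18) follows.

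*Step 5. Uniformly over all problems, $\|y_n-Ty_n\|\to0$ and $\|x_n-y_n\|\to0$. Moreover, for all $\varepsilon,\Lambda>0$ there is $K$ such that every late interval of mass at most $\Lambda$ can be cut into at most $K$ pieces on which $y_n$ has oscillation at most $\varepsilon$.*

The longest interval of mass at most $1$ starting at $n$ has length tending to infinity. So (2.16) gives the first limit. The second follows from
$$\|x_{n+1}-y_{n+1}\|\le\|x_{n+1}-Tx_{n+1}\|+C\alpha_{n+1}\le\|y_n-Ty_n\|+C\alpha_{n+1}.$$

For the last assertion, first cut the interval into at most $2\Lambda/\varepsilon+1$ intervals of mass at most $\varepsilon$. By (2.16) and (2.13), on each of these $y_n$ stays within $C\varepsilon$ of a free trajectory of total length at most $2K$. Boundedly many further cuts reduce the oscillation to $C\varepsilon$, which suffices.

*Step 6. We compare the iterates with the implicit path.*

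For $z=z_\lambda$ with $0\le\lambda\le1$, we have
$$\Phi_nz=z+(\lambda-\alpha_n)Gz+O(\alpha_n\lambda),\qquad M_{\beta_n}z=z+\beta_n\lambda Gz.$$
Two applications of (2.14) give
$$\begin{aligned}\|x_{n+1}-z\|^2&\le(1-\sigma\alpha_n)\|x_n-z\|^2+\xi_n,\\ \xi_n&=2\bigl(\lambda(1+\beta_n)-\alpha_n\bigr)\langle Gz,y_n-z\rangle+\lambda o_n,\end{aligned}\tag{2.21}$$
where $o_n=C(\alpha_n+\|y_n-Ty_n\|)$ tends to $0$ uniformly.

Fix $\varepsilon\le1/2$ and put $\Lambda=1/\varepsilon+1$. Let $K\ge1$ serve in Steps 4 and 5 for the tolerance $\varepsilon^2$ and the mass $\Lambda$. Put $\delta=\varepsilon^2/K$, and choose an integer $A$ with $Q:=(1+\delta)^A\ge1/\delta$. Take the points $\lambda_j$ of Lemma 2.5 for the tolerance $\varepsilon^2$, and form the set
$$\Gamma=\{\lambda_j(1+\delta)^i:\ 1\le j\le N,\ |i|\le A\}.$$
This set depends on the problem, but its size is uniformly bounded.

Apply (U2) to each level in $\Gamma$ and take a common refinement. This cuts the late indices into boundedly many intervals $E$, each of which is below or above every level in $\Gamma$. We may assume $\alpha_n\le1/Q$ and $o_n\le\varepsilon^2$ on them.

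Fix $E$. It is below the level $1/Q\in\Gamma$. Let $\lambda^+$ be the least level in $\Gamma$ that $E$ is below, and let $\lambda^-$ be the next smaller element of $\Gamma\cup\{0\}$. Then $E$ is above $\lambda^-$, trivially so if $\lambda^-=0$. Let $E^\circ$ consist of the $n\in E$ with $t(E\cap[n,\infty))\ge1$. We find one $\lambda$ such that
$$\sum_{n\in W}\xi_n\le C\varepsilon\qquad\text{for all intervals }W\subset E^\circ\text{ with }t(W)\le\Lambda.\tag{2.22}$$

*Case 1: $\lambda^+\le(1+\delta)\lambda^-$.* Take $\lambda=\lambda^-$. Then $\lambda s(W)\le C\Lambda$, and $|\lambda s(I)-t(I)|\le C\delta\Lambda$ for all intervals $I\subset W$. Cut $W$ into at most $K$ pieces on which $y_n$ has oscillation at most $\varepsilon^2$. Replacing $y_n$ by one of its values on each piece gives
$$\sum_{n\in W}\xi_n\le CK\delta\Lambda+C\varepsilon^2\Lambda\le C\varepsilon.$$

*Case 2: $\lambda^+>(1+\delta)\lambda^-$.* Take $\lambda=\lambda^-/Q$, and put $\lambda'=Q\lambda^+\le1$. No $\lambda_j$ lies in $(\lambda,\lambda')$. Indeed, such a point would satisfy $\lambda_j/Q\le\lambda^-$ and $Q\lambda_j\ge\lambda^+$, so its progression in $\Gamma$ would meet $(\lambda^-,\lambda^+)$. It follows that $\|z_\lambda-z_{\lambda'}\|\le\varepsilon^2$.

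Each $n\in W$ starts an interval $I\subset E$ with mass in $[1,2]$. Since $E$ is below $\lambda^+$, we have $1/|I|\le6\lambda^+$. By Step 4, there is $w$ with
$$\|y_n-w\|\le2\varepsilon^2,\qquad\|w-Tw\|\le6K\lambda^+\le6\varepsilon^2\lambda'.$$
Monotonicity of $\mathrm{Id}-T$ gives $\langle w-Tw+\lambda'Gz_{\lambda'},w-z_{\lambda'}\rangle\ge0$. Hence $\langle Gz_{\lambda'},w-z_{\lambda'}\rangle\ge-C\varepsilon^2$, and therefore
$$\langle Gz_\lambda,y_n-z_\lambda\rangle\ge-C\varepsilon^2.$$
Since $E$ is above $\lambda^-$, we also have $\lambda s(W)\le C\Lambda/Q\le C\varepsilon$. These two estimates prove (2.22).

*Step 7. We count the jumps and identify the limit.*

Let $m\in E^\circ$ be preceded in $E$ by mass at least $1/\varepsilon$. Choose $W=[n,m)\subset E^\circ$ with mass in $[1/\varepsilon,\Lambda]$. Summing (2.21) over $W$ gives
$$\sigma\sum_{j\in W}\alpha_j\|x_j-z_\lambda\|^2\le C.$$
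So $\|x_j-z_\lambda\|^2\le C\varepsilon$ for some $j\in W$. Summing again over $[j,m)$ gives $\|x_m-z_\lambda\|^2\le C\varepsilon$.

The remaining indices of $E$ form at most two intervals of mass at most $\Lambda$, and Step 5 applies to them. The indices that are not late can be taken as singletons. We have cut $\mathbb N$ into a uniformly bounded number of intervals on which $x_n$ has oscillation at most $C\sqrt\varepsilon$. This proves (a).

In particular, $x_n$ converges to some $x^*$, and $x^*\in\operatorname{Fix}(T)$ by Step 5. Sum (2.21) with $\lambda=0$ and use $\sum\alpha_n=\infty$. This gives
$$\sigma\|x^*-q\|^2+2\langle Gq,x^*-q\rangle\le0.$$
The second term is nonnegative, so $x^*=q$. ∎

**Proof of Corollary 1.3.** Assume (a), and let $[n,m)$ be late with mass at most $1$. Choose intervals $I$ just before it and $I'$ just after it, both with mass in $[1,2]$. Monotonicity gives $|I|\le2/\alpha_n$ and $|I'|\ge1/\alpha_m$. By (2.12), $|I'|\le K|I|$. Thus $\alpha_m\ge\alpha_n/(2K)$. Only finitely many pairs $n,m$ are left, so (1.5) holds.

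Conversely, assume (1.5). A late tail splits into the interval where $\alpha_n\ge\lambda(1+\beta)$, which is above $\lambda$, and the rest, which is below $\lambda$. This gives (U2).

Let $n<m<l$ and $t([n,l))\le\Lambda$. Iterating (1.5) gives $\alpha_n(l-m)\le C_\Lambda$, with $C_\Lambda$ independent of $n,m,l$. Put $\Pi_j=\chi_j\cdots\chi_{m-1}$, $\Pi_m=1$ and $\chi=\lim\chi_j$. By (2.10),
$$\Pi_j=\frac{\chi\,(\Pi_j-\Pi_{j+1})}{(\zeta-1)(1+\beta\zeta)}+O\Bigl(\frac{|\beta_j-\beta|}{1-\beta}\Bigr).$$
Summation by parts now yields
$$|A_{[n,m)}(\theta)|\le\frac C{1-\beta}\Bigl(\frac{C_\Lambda}{|\theta|(l-m)}+\Lambda\sup_{j\ge n}|\beta_j-\beta|\Bigr),$$
which implies (U1). ∎

**Proof of Proposition 1.4.** Put $\vartheta_j=2^{-aj}$. Conditions (B1) and (B2) are clear. Inside the $j$th dyadic block, $|\alpha_{n+1}-\alpha_n|\le\vartheta_j\alpha_{n+1}$, and the changes between blocks are summable. This gives (B3).

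The cosine term contributes $O(2^{(a-1)j})$ to the mass of any subinterval of the $j$th block. These errors are summable, so (U2) follows as it does for the monotone steps $2^{-j-1}$. It remains to examine (U1).

An interval of bounded mass meets boundedly many blocks. The contribution of the $j$th block to $A_I$ consists of three geometric sums. Writing $\chi=\chi_n$, its modulus is at most
$$C2^{-j}\bigl(|1-\chi|^{-1}+|1-\chi e^{\mathrm i\vartheta_j}|^{-1}+|1-\chi e^{-\mathrm i\vartheta_j}|^{-1}\bigr).$$
In this proof the constants may depend on $\beta$ and $\Lambda$. In the range of (U1), the first term is $O(1/K)$ by (2.10).

Let $\beta>0$. If $|\theta|\le\vartheta_j/4$, the other two denominators are at least $c\vartheta_j$. Otherwise they are at least $1-|\chi|\ge c\vartheta_j^2$. Their terms are therefore $O(2^{(2a-1)j})$, and (U1) holds when $a<1/2$.

Finally, let $\beta=0$ or $a\ge1/2$. For large $j$, choose $\theta\in[\vartheta_j/2,\vartheta_j]$ with $\arg\chi=\vartheta_j$. Then $|\chi|^{2^j}\ge c$. Let $I$ be the $j$th block. One geometric sum has terms of constant argument and contributes a quantity of modulus at least $c$. The other two contribute $O(2^{(a-1)j})$. So $|A_I(\theta)|$ stays away from $0$, while the length of the next block multiplied by $\theta$ tends to infinity. Hence (U1) fails. ∎
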